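# A short proof of exactness and running time for junction tree differentiation

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a cumulative distribution network (CDN) is a mixed derivative of a product of local functions. Huang, Jojic and Meek showed that their JDiff algorithm computes this derivative and its parameter gradient on any junction tree, and bounded its time and space. We give a short, self-contained proof. Exactness follows by deleting one leaf of the tree, and both terms of the bound follow from one count of two or three choices per variable. We assume smooth local functions whose derivatives are supplied, and we charge one unit for an operation on a gradient vector. We read the bound per tree node, with the last update at the root restricted to the entry that is returned, and show that it fails without either convention. The same count bounds the total cost by $O((|S|+n)3^w)$ for $|S|$ local functions and $n$ tree nodes of size at most $w$.

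## 1 Introduction

A CDN represents a joint cumulative distribution function (CDF) as a product of CDFs on small sets of variables [5]. Such a product needs no normalizing constant, but its density must be recovered by differentiating once in every variable. For tree-structured networks, message passing yields the density [5] and its gradient [6]. Huang, Jojic and Meek [7] extended both computations to arbitrary graphs with the JDiff algorithm. Their main theorem, Theorem 3.2 of [7], bounds its cost.

The argument in [7] proves a splitting lemma for two blocks of functions, defines two families of messages through derivatives of products over subtrees, and derives a recursion for each family. It then evaluates a separate binomial sum for each term of the bound. Silva [10] simplified the computation of the density by introducing, for each variable, a discrete index naming the function that it differentiates, and then appealing to the standard sum-product algorithm. That reduction leaves the gradient aside and does not give the bound of [7], since each index has as many states as its variable has neighboring functions. Webb [11] also presents clique tree message passing for CDNs by analogy with sum-product, and we claim no priority over that account for exactness. Cifuentes and Parrilo [2] use the same recursion for permanents, which correspond to linear local functions, and justify it by decomposing matchings over subtrees.

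Here we prove the theorem of [7] without describing what a message means in terms of its subtree. Passing the first message turns the problem into a smaller problem of the same kind, so exactness is an immediate induction. All the arithmetic consists of multiplying two tables of derivatives, so only one operation has to be counted. The ingredients are classical. Leaf deletion is the usual argument for local computation on trees [8, 9], tables of mixed derivatives appear in automatic differentiation [3], and the count is the familiar one for direct subset convolution [1]. Our contribution is to show that they suffice for the whole theorem. No outside result beyond elementary calculus is used.

## 2 Cumulative distribution networks

We keep the notation of [7], except that $\partial_A$ denotes differentiation once with respect to each $x_\alpha$, $\alpha\in A$.

**Definition 2.1.** *A CDN consists of a finite set $V$ of variables, a finite nonempty set $S$ of function nodes, and for each $s\in S$ a CDF $\phi_s(\mathbf x_{\mathcal N(s)};\boldsymbol\theta)$ on a nonempty set $\mathcal N(s)\subseteq V$. The sets $\mathcal N(s)$ cover $V$, and the joint CDF is $F=\prod_{s\in S}\phi_s$.* $\square$

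As in [7], the functions are smooth in $\mathbf x$ and $\boldsymbol\theta$, so derivatives can be taken in any order.

### 2.1 Inference and learning as differentiation

The likelihood of an observation $\mathbf x$ is $P(\mathbf x|\boldsymbol\theta)=\partial_V F$, and maximum-likelihood learning also needs $\nabla_{\boldsymbol\theta}P$. Conditioning on the variables in $A$ requires $\partial_A F$. This is a differentiation problem of the same form, with the variables outside $A$ held fixed.

### 2.2 Tables of derivatives

Fix the observation $\mathbf x$. If $f$ is a function of $\mathbf x_C$, its *table on $C$* is the list of the $2^{|C|}$ numbers $\partial_A f$, $A\subseteq C$, evaluated at the observation. The input consists of the tables of the $\phi_s$ and the $\boldsymbol\theta$-gradients of their entries.

We charge one unit for an index manipulation, and for storing or operating on a scalar or a gradient vector. This matches [7], whose bound involves neither the cost of evaluating the $\phi_s$ nor $\dim\boldsymbol\theta$. To count scalar operations, multiply our bounds by $1+\dim\boldsymbol\theta$.

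## 3 Differentiation in loopy graphs

The only operation we need is the multiplication of two tables. Formula (1) is the Leibniz rule [4].

**Lemma 3.1.** *Let $D\subseteq C$, let $f$ be a smooth function of $\mathbf x_C$, and let $g$ be a smooth function of $\mathbf x_D$. The table of $fg$ on $C$ is given by*

$$\partial_A[fg]=\sum_{B\subseteq A\cap D}\partial_B[g]\;\partial_{A\setminus B}[f],\qquad A\subseteq C,\tag{1}$$

*and these sums have $2^{|C\setminus D|}3^{|D|}$ terms altogether.*

*Proof.* Apply the product rule once for each variable of $A$. Each derivative falls on $f$ or on $g$, and it vanishes on $g$ unless the variable is in $D$. This gives (1). A term of the whole table thus amounts to a choice for each variable of $C$: it is not used, it differentiates $f$, or, for variables of $D$ only, it differentiates $g$. $\square$

### 3.1 Differentiation in junction trees

A *junction tree* is a tree $\mathcal T$ on nodes $1,\dots,n$, with sets $C_1,\dots,C_n$ whose union is $V$, such that $C_i\cap C_j\subseteq C_k$ whenever $k$ lies on the path from $i$ to $j$. Let $\mathcal E$ be its edge set and $\mathcal E_j$ the set of neighbors of $j$, and put $S_{j,k}=C_j\cap C_k$. Fix any root $r$.

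Each function node $s$ is assigned to one node $j$ with $\mathcal N(s)\subseteq C_j$. Let $M_j$ be the possibly empty set of function nodes assigned to $j$, and put $\psi_j=\prod_{s\in M_j}\phi_s$. Then $F=\prod_j\psi_j$.

Algorithm 1 is the likelihood part of JDiff, with the step numbers of [7]. We overwrite $m_j$ instead of indexing it by the children already processed.

---

**Algorithm 1 (JDiff [7]).** For each node $j$, taking children before parents:

1. Set $m_j(A)\leftarrow\partial_A\psi_j$ for all $A\subseteq C_j$.
2. For each child $k$ of $j$ in turn, set, simultaneously for all $A\subseteq C_j$,
$$m_j(A)\leftarrow\sum_{B\subseteq A\cap S_{j,k}}m_{k\to j}(B)\,m_j(A\setminus B).$$
3. If $j$ has a parent $l$, set $m_{j\to l}(A)\leftarrow m_j\big(A\cup(C_j\setminus C_l)\big)$ for all $A\subseteq S_{j,l}$. If $j=r$, return $m_r(C_r)$.

---

The pseudocode in [7] does not specify how Step 1 is evaluated. We multiply in the functions of $M_j$ one at a time, using (1).

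**Proposition 3.2.** *For any junction tree and any smooth functions $\psi_j$ of $\mathbf x_{C_j}$, Algorithm 1 returns $\partial_V\prod_j\psi_j$ at the observation.*

*Proof.* We use induction on $n$. For $n=1$ we have $C_r=V$, and the output is $\partial_V\psi_r$.

For $n>1$, let $m_{k\to j}$ be the first message used in Step 2. Then $k$ is a leaf. Put $L=C_k\setminus C_j$. Every path from $k$ to another node passes through $j$, so no variable of $L$ belongs to any $C_i$ with $i\ne k$. Hence

$$\partial_V\prod_i\psi_i=\partial_{V\setminus L}\Big[\,(\partial_L\psi_k)\prod_{i\ne k}\psi_i\Big].\tag{2}$$

No further derivative is taken in $\mathbf x_L$, so we may fix $\mathbf x_L$ at its observed value. This makes $\partial_L\psi_k$ a function $\mu$ of $\mathbf x_{S_{j,k}}$.

Step 3 at $k$ writes down the table of $\mu$. By Lemma 3.1, Step 2 at $j$ then replaces the table of $\psi_j$ by that of $\psi_j\mu$. The rest of the run is Algorithm 1 on the junction tree $\mathcal T-k$, with variable set $V\setminus L$ and with $\psi_j\mu$ in place of $\psi_j$. By induction it returns the right side of (2). $\square$

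### 3.2 Maximum-likelihood learning in junction trees

Every number computed in Algorithm 1 is a constant, an input entry, a copy, or a sum of products of two earlier numbers. Carry the $\boldsymbol\theta$-gradient of each number along with it, using $\nabla(ab)=a\nabla b+b\nabla a$. In Step 2, with old values on the right, this reads

$$\mathbf g_j(A)\leftarrow\sum_{B\subseteq A\cap S_{j,k}}\Big(m_{k\to j}(B)\,\mathbf g_j(A\setminus B)+\mathbf g_{k\to j}(B)\,m_j(A\setminus B)\Big),$$

which is the gradient update of JDiff. The output equals $P(\mathbf x|\boldsymbol\theta)$ for every $\boldsymbol\theta$ by Proposition 3.2, so the vector carried with it is $\nabla_{\boldsymbol\theta}P$. The extra work is a constant number of vector operations per scalar operation.

### 3.3 Running time analysis

The bound of [7] is

$$K=\max_j\,(|M_j|+1)^{|C_j|}+\max_{(j,k)\in\mathcal E}(|\mathcal E_j|-1)\,2^{|C_j\setminus S_{j,k}|}\,3^{|S_{j,k}|}.\tag{3}$$

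The second maximum runs over both orientations of each edge, and is $0$ when $n=1$.

Two conventions are needed, and Section 4 shows that the bound is false without either. First, $K$ bounds the cost *per node*, which is the quantity estimated in the proof in [7]. Second, the last update at the root computes only $m_r(C_r)$, the one entry that is read afterwards. Every node $j$ then performs at most $|\mathcal E_j|-1$ full updates when $n>1$. The second convention matters only if $r$ has a single neighbor, because otherwise $|\mathcal E_r|\le2(|\mathcal E_r|-1)$.

**Theorem 3.3.** *For any smooth CDN and any junction tree, JDiff computes $P(\mathbf x|\boldsymbol\theta)$ and $\nabla_{\boldsymbol\theta}P(\mathbf x|\boldsymbol\theta)$ exactly. In the cost model of Section 2.2, and with the last root update restricted as above, it uses $O(K)$ time and space at each node. Its total time and space are $O(nK)$, and also $O\big((|S|+n)3^w\big)$ with $w=\max_j|C_j|$. The implied constants are absolute.*

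*Proof.* Exactness was shown in Sections 3.1 and 3.2. Space is at most proportional to time, and gradients cost a constant factor, so it suffices to count the scalar work. Fix $j$, and put $c=|C_j|$ and $q=|M_j|$.

Step 1 starts from the table of one function padded with zeros, or from the table of the constant $1$ if $q=0$. If $q\ge2$, then $c\ge 1$, and by Lemma 3.1 the remaining functions contribute at most

$$(q-1)3^c=3(q-1)3^{c-1}\le3(q+1)^c\le 3K$$

terms. By the same lemma, each full update in Step 2 has $2^{|C_j\setminus S_{j,k}|}3^{|S_{j,k}|}$ terms, so these updates have at most $K$ terms together. The initial table, Step 3 and the restricted root update cost $O(2^c)$.

Finally, $2^c\le K$. This follows from the first term of (3) if $q\ge1$, and from the second if $|\mathcal E_j|\ge2$. Otherwise $j$ is a leaf with no functions. Each of its variables is then an argument of a function assigned elsewhere, so $C_j\subseteq C_k$ for its neighbor $k$. Since $S\neq\emptyset$, the node $k$ has a function or a second neighbor, and so $2^c\le2^{|C_k|}\le K$.

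Summing over the nodes gives $O(nK)$. For the other total, the whole run has at most $|S|+n-1$ table products of at most $3^w$ terms each, and $O(2^w)$ further work per node. $\square$

The proof in [7] counts the terms in a full expansion of Step 1. That count is also immediate from the argument of Lemma 3.1: each variable chooses one of the $q$ functions or none, giving $(q+1)^c$ terms. Multiplying one function at a time has the advantage that each term is a single multiplication.

## 4 Examples

We give three operation counts. The first two show that the conventions of Section 3.3 are necessary, and the third shows how loose the first term of (3) can be.

**Loops.** Take pairwise functions around a cycle on $1,\dots,\ell$, with $\ell\ge4$. The sets $\{1,i,i+1\}$, $2\le i\le\ell-1$, form a path-shaped junction tree. We can assign at most two functions to each node, and each full update has $2\cdot3^2=18$ terms. Thus $K\le45$ for every $\ell$, while the algorithm visits $\ell-2$ nodes. So $O(K)$ cannot bound the total time.

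**Two overlapping functions.** Take functions on $D\cup\{a\}$ and $D\cup\{b\}$, one at each node of a two-node tree. Here $K=2^{|D|+1}$. A full update at the root has $2\cdot3^{|D|}$ terms, which is not $O(K)$. The restricted update has $2^{|D|}$ terms.

**Complete graphs.** Take a function on every pair of $w$ variables, and a tree with one node. Then $K=\big(\binom w2+1\big)^w=2^{\Theta(w\log w)}$. By Lemma 3.1, each function is multiplied in with $9\cdot2^{w-2}$ terms, so the actual cost is $O(w^22^w)$.

## 5 Discussion

The proof rests on two facts. A derivative passes through any factor that does not involve its variable, which gives (2). Each variable has two or three roles in a product of two tables, which gives both terms of (3). Because the induction shrinks the model, it needs no splitting lemma, subtree products or formulas for the messages, and the count needs no binomial sums. The argument uses no property of CDFs, so it applies to any product of smooth local functions.

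We have analyzed JDiff itself and do not claim that it is the fastest method. When separators are large, the products (1) can be evaluated more quickly by fast subset convolution [1], as is done for permanents in [2].

## References

[1] Björklund, A., Husfeldt, T., Kaski, P. and Koivisto, M. (2007) Fourier meets Möbius: fast subset convolution. *Proceedings of the 39th ACM Symposium on Theory of Computing (STOC)*, 67-74.

[2] Cifuentes, D. and Parrilo, P.A. (2016) An efficient tree decomposition method for permanents and mixed discriminants. *Linear Algebra and its Applications* **493**, 45-81. arXiv:1507.03046.

[3] Griewank, A., Lehmann, L., Leovey, H. and Zilberman, M. (2014) Automatic evaluations of cross-derivatives. *Mathematics of Computation* **83**, 251-274.

[4] Hardy, M. (2006) Combinatorics of partial derivatives. *Electronic Journal of Combinatorics* **13**.

[5] Huang, J.C. and Frey, B.J. (2008) Cumulative distribution networks and the derivative-sum-product algorithm. *Proceedings of the 24th Conference on Uncertainty in Artificial Intelligence (UAI)*, 290-297.

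[6] Huang, J.C. and Jojic, N. (2010) Maximum-likelihood learning of cumulative distribution functions on graphs. *Journal of Machine Learning Research W&CP* **9**, 342-349.

[7] Huang, J.C., Jojic, N. and Meek, C. (2010) Exact inference and learning for cumulative distribution functions on loopy graphs. *Advances in Neural Information Processing Systems* **23**, 874-882.

[8] Lauritzen, S.L. and Spiegelhalter, D.J. (1988) Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society Series B* **50(2)**, 157-224.

[9] Shenoy, P.P. and Shafer, G. (1990) Axioms for probability and belief-function propagation. *Uncertainty in Artificial Intelligence* **4**, 169-198.

[10] Silva, R. (2015) Bayesian inference in cumulative distribution fields. arXiv:1511.02796.

[11] Webb, S.D. (2013) *Inference, sampling, and learning in copula cumulative distribution networks.* Honours thesis, Australian National University. arXiv:1310.4456.
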